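# Regimen-response curves with many decision points: when a marginal structural model removes the curse of horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nonparametric model, evaluating a deterministic treatment regimen over $K$ decision points requires a sample size exponential in $K$. We determine when a dynamic marginal structural model removes this cost. We consider linear rules with stage-specific coefficients and a model that allows interactions among at most $r$ stages, with $r$ fixed. The outcome is bounded and the covariate dynamics are unrestricted. The treatment mechanism is known, time-homogeneous, strictly positive and of finite memory. First, we prove a dichotomy. If the mechanism is no-signalling, in the sense used for Bell experiments, the minimax error is of order $\min\{1,(K^r/n)^{1/2}\}$. Every other mechanism requires exponentially many subjects, even when the model is exactly correct. Second, for finitely many covariate values and a model error that vanishes more slowly than exponentially, we find the exact exponent of the required sample size. It is the relative entropy rate from the closest mixture of regimens to the mechanism. Third, again for finitely many covariate values, we find the exact growth exponent of the minimax asymptotic variance under a correct model.

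## 1. Introduction

A dynamic marginal structural model describes how the mean outcome varies over a family of treatment regimens (Murphy et al., 2001; van der Laan and Petersen, 2007; Orellana et al., 2010). Its appeal is that regimens share information. A subject who departs from the regimen of interest may still follow another one, and the model links the two. Ertefaie et al. (2023) call the mean outcome, viewed as a function of the coefficients of a linear rule, the *regimen-response curve*, and fit it with the highly adaptive lasso for a single decision. They leave the multi-stage problem open, and suggest turning to stochastic rules when decision points are numerous. Indeed, the chance of following a given deterministic regimen decays exponentially with the number of decisions.

Whether sharing information can offset this decay depends on the weights. The loss of Ertefaie et al. (2023) contains a measure $dF(\theta)$ over rules and a stabilizing factor, and with one decision the stabilizer does not affect their influence function. With many decisions these choices matter greatly. For static regimens, the stabilized weights of Robins et al. (2000) cancel the dependence of treatment on earlier treatment. For dynamic regimens, the numerator attached to a regimen may not depend on the time-varying history (Cain et al., 2010). The efficiency theory of Orellana et al. (2010) treats a fixed horizon and does not say when the variance grows polynomially with it.

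Other approaches change the target or restrict the dynamics. Kennedy (2019) studies interventions that shift the observed treatment probabilities. Wolf et al. (2026) estimate regimen-response curves for stochastic policies and tilt them toward the observed mechanism. In reinforcement learning, exponential variance bounds hold for general decision processes (Jiang and Li, 2016; Kallus and Uehara, 2020). They are avoided through Markov or mixing assumptions (Liu et al., 2018; Hu and Wager, 2023).

We keep deterministic regimens and arbitrary dynamics, and restrict only the curve. Each stage has its own linear rule, and the curve is a sum of arbitrary functions of at most $r$ of these rules. This is the form of a highly adaptive lasso fit with bounded interaction degree. Outcomes are bounded, and the treatment mechanism is known, time-homogeneous, strictly positive and of finite memory. Our results are the following.

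- **A dichotomy.** If the mechanism is *no-signalling* (Section 2.2), the curve can be estimated at a given regimen with minimax error of order $\min\{1,(K^r/n)^{1/2}\}$. A nearly optimal regimen can then be learned from polynomially many subjects. Otherwise both tasks need exponentially many. Covariates may be continuous.
- **The exact exponent.** Suppose covariates take finitely many values, and the model holds up to an error that vanishes more slowly than exponentially. Then both tasks need $\exp\{\gamma K+o(K)\}$ subjects. Here $\gamma$ is the relative entropy rate from the closest mixture of regimens to the mechanism. It does not depend on $r$ or on the target regimen.
- **Optimal stabilization.** With finitely many covariate values and a correct model, the valid numerators of a stabilized weight are exactly the no-signalling kernels. The best of them determines the growth exponent of the minimax asymptotic variance.

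For example, let treatment depend on the current covariates and the previous treatment. A polynomial sample size then suffices precisely when treatment responds to the tailoring variables alone or to the previous treatment alone.

To our knowledge these characterizations are new, but several ingredients are not. Low-order interaction models reduce importance weights for slates (Swaminathan et al., 2017) and under interference (Cortez-Rodriguez et al., 2023). Polynomial extrapolation in a treatment probability is used by Cortez et al. (2022). Chatterjee and Diaconis (2018) relate the sample size of importance sampling to relative entropy. Our block test follows the approach to adversarial testing of Brandão et al. (2020), and van Dam et al. (2005) use a related minimax relative entropy for Bell experiments. The representation of no-signalling kernels by signed mixtures is known in physics (Abramsky and Brandenburger, 2011; Al-Safi and Short, 2013).

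## 2. Preliminaries

### 2.1 Notation and Formulation

We observe $n$ independent copies of $(X_1,A_1,\dots,X_K,A_K,Y)$, with $A_k\in\{0,1\}$ and $Y\in[0,1]$. The covariate $X_k=(S_k,W_k)$ lies in $\mathcal X=\mathcal S\times\mathcal W$. The tailoring variables $S_k$ take values in a Borel set $\mathcal S\subset\mathbb R^q$. The remaining covariates $W_k$ take values in a standard Borel space. Bars denote histories, and $P_n$ is the empirical distribution.

The *dynamics* and the outcome regression are
$$p(d\bar x\,\|\,\bar a)=\prod_k p_k(dx_k\mid \bar x_{k-1},\bar a_{k-1}),\qquad Q(\bar x,\bar a)=E(Y\mid\bar X=\bar x,\bar A=\bar a).$$
Treatment is assigned with probability $g(a_k\mid z_k,x_k)$, where $z_k$ consists of the last $\ell\ge0$ covariate-treatment pairs. A fixed history $z_0$ supplies the pairs before stage 1. Let $g^z_m(\bar a\mid\bar x)$ be the product of these probabilities over $m$ stages started from $z$, and put $g_m=g_m^{z_0}$.

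A regimen $\theta=(\theta_1,\dots,\theta_K)$, with $\theta_k\in\mathbb R^{q+1}$, assigns
$$d^{\theta_k}(S_k)=I\{(1,S_k^\top)\theta_k>0\}$$
at stage $k$. Both constant rules are included.

A *kernel* is a bounded measurable function $\pi(\bar a\mid\bar x)$, possibly negative, with $\sum_{\bar a}\pi(\bar a\mid\bar x)=1$. Its value is
$$V(\pi)=\sum_{\bar a}\int\pi(\bar a\mid\bar x)Q(\bar x,\bar a)\,p(d\bar x\,\|\,\bar a)=E\left\{\frac{\pi(\bar A\mid \bar X)}{g_K(\bar A\mid\bar X)}\,Y\right\}.\tag{1}$$
Regimen $\theta$ has kernel $\pi_\theta=\prod_kI\{a_k=d^{\theta_k}(s_k)\}$, and the regimen-response curve is $\Psi(\theta)=V(\pi_\theta)$. For a measure $F$ of total mass one, put $\pi_F=\int\pi_\theta\,dF(\theta)$. When $F$ is a probability we call $\pi_F$ a *mixture*. It is the policy that draws a regimen and follows it.

A function of $\theta$ has *order* $r$ if it is a sum of functions that each involve at most $r$ of $\theta_1,\dots,\theta_K$. Let $\mathcal M_K(\eta)$ contain all laws with mechanism $g$ whose curve is within $\eta$, in supremum norm, of a function of order $r$. For a target regimen $\theta$, define
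$$R_K(n,\eta)=\inf_{\Psi_n}\sup_{\mathcal M_K(\eta)}E|\Psi_n-\Psi(\theta)|,\qquad \mathrm{Reg}_K(n,\eta)=\inf_{\theta_n}\sup_{\mathcal M_K(\eta)}E\Big\{\sup_{\theta'}\Psi(\theta')-\Psi(\theta_n)\Big\}.$$
The order $r\ge1$ is fixed, and all results hold for every sequence of targets. Positive constants $c,C$ may change from line to line.

### 2.2 No-signalling kernels

A kernel is *no-signalling* if it does not depend on $\bar w$ and, for every $k$, the sum $\sum_{a_k}\pi(\bar a\mid\bar x)$ does not depend on $s_k$. Write $\mathcal N_m$ for the set of such kernels on $m$ stages.

The name comes from Bell experiments (Popescu and Rohrlich, 1994). Stages play the role of laboratories, tailoring variables that of settings, and treatments that of measured outcomes. Mixtures of regimens correspond to local hidden variable models.

We call the mechanism $g$ no-signalling if the following two conditions hold.

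- **(N1)** $g(a\mid z,x)$ does not depend on any of the $w$-coordinates in $(z,x)$.
- **(N2)** For every $z$, the sum $\sum_{a_1}g^z_{\ell+1}(\bar a\mid\bar x)$ does not depend on $s_1$.

Condition (N2) says that later treatments, taken by themselves, carry no trace of an earlier tailoring variable. Stage $k$ enters only the factors $k,\dots,k+\ell$ of $g^z_m$. Hence (N1) and (N2) hold if and only if $g_m^z\in\mathcal N_m$ for all $z$ and $m$.

We call $g$ a *mixture mechanism* if every $g^z_m$ is a mixture. Mixture mechanisms are no-signalling.

## 3. Dynamic marginal structural models with many decision points

### 3.1 The challenge

Without a model for $\Psi$, the outcomes of subjects who follow $\theta$ can be changed freely. If treatment probabilities lie in $[\kappa,1-\kappa]$, these subjects form a fraction of at most $(1-\kappa)^K$. No estimator is accurate until some of them appear in the sample.

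Under a model, each subject contributes to every regimen that he or she follows. Summing these contributions against $dF(\theta)$ gives the weight $\pi_F/g_K$. The issue is therefore how well $\pi_F$ can imitate $g_K$, and whether any other estimator can do better.

### 3.2 The intuition

Suppose $g_K=\pi_F$. The observed study is then a trial that randomized subjects among regimens. Overriding a fraction $t$ of its decisions by those of $\theta$ changes the law little when $t$ is of order $K^{-1/2}$. Under a model of order $r$, the resulting value is a polynomial of degree at most $r$ in $t$. We can estimate it near zero and extrapolate to $t=1$. If the model is exactly correct, $F$ may be signed, and this extends the argument to all no-signalling mechanisms.

Now suppose that $A_1$ responds to $S_1$ and that $A_2$ tends to repeat $A_1$. With independent covariates, $S_1$ and $A_2$ are correlated in the study but independent under every regimen. Repeating this comparison over many blocks of stages separates the study from all regimens at once. An outcome that changes only on regimen-like trajectories shifts the whole curve and is almost never seen.

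### 3.3 The estimator

Fix $\theta$ and $t\in[0,1]$, and define
$$\pi_t(\bar a\mid\bar x)=\sum_{\bar a'}g_K(\bar a'\mid\bar x)\prod_{k=1}^K\Big[(1-t)I(a_k=a_k')+tI\{a_k=d^{\theta_k}(s_k)\}\Big].\tag{2}$$
This policy simulates treatments $\bar A'$ from $g$ and overrides each with probability $t$. Later simulated treatments depend on the earlier *simulated* ones. This distinguishes (2) from tilting on the actual history, as in Wolf et al. (2026), and it preserves no-signalling. The forward algorithm for hidden Markov models computes (2) in time linear in $K$.

Let $t_j=j/(r\sqrt K)$ for $j=0,\dots,r$, and put
$$\Psi_n(\theta)=P_n\left\{Y\sum_{j=0}^r\lambda_j\frac{\pi_{t_j}}{g_K}\right\},\qquad\lambda_j=\prod_{i\ne j}\frac{1-t_i}{t_j-t_i}.\tag{3}$$
The $\lambda_j$ are Lagrange coefficients. They satisfy $\sum_j\lambda_jf(t_j)=f(1)$ for every polynomial $f$ of degree at most $r$, and $|\lambda_j|\le(r\sqrt K)^r$.

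## 4. Theoretical results

The following two assumptions are in force throughout.

**Assumption 1 (Causal assumptions).** Consistency holds, and each $A_k$ is independent of the potential covariates and outcomes given $(\bar X_k,\bar A_{k-1})$.

Assumption 1 is needed only to interpret $\Psi(\theta)$ as a counterfactual mean. The theorems concern the functional (1).

**Assumption 2 (Treatment mechanism).** The function $g$ is known, does not vary with $k$ or $K$, has finite memory $\ell$, and takes values in $[\kappa,1-\kappa]$ for some $\kappa>0$.

A known mechanism is natural in micro-randomized trials, and it makes the lower bounds stronger. Remark 2 treats an estimated mechanism.

**Theorem 4.1.**

(a) *If $g$ is no-signalling, then for all $K$ and $n$,*
$$c\min\{1,(K^r/n)^{1/2}\}\le R_K(n,0)\le C\min\{1,(K^r/n)^{1/2}\},$$
$$\mathrm{Reg}_K(n,0)\le C\{K^{r+1}\log(n+1)/n\}^{1/2}.$$
*The constants depend only on $r,\ell,\kappa$ and $q$. The estimator (3) is unbiased on $\mathcal M_K(0)$ and attains the upper bound for $R_K$ after truncation to $[0,1]$.*

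(b) *Otherwise there is $a>0$ such that, whenever $n\le e^{aK}$, both $R_K(n,0)$ and $\mathrm{Reg}_K(n,0)$ have lower limit at least $1/2$ as $K\to\infty$.*

Theorem 4.1 leaves no intermediate case. An error of $1/2$ is what one obtains by ignoring the data, and the bound on $R_K$ in (b) persists if the curve is known to be constant. For fair coin randomization, the model lowers the required sample size from order $2^K$ to order $K^r$.

**Corollary 4.2.** *A mechanism of the form $g(a_k\mid s_k,w_k,a_{k-1})$ falls under Theorem 4.1(a) if and only if it ignores $w_k$ and ignores at least one of $s_k$ and $a_{k-1}$.*

**Remark 1 (Other dynamics).** Suppose $\mathcal X$ is finite. Then the bound on $R_K$ in Theorem 4.1(b) holds under *any* fixed and known dynamics whose transition probabilities are at least $p_0>0$. The exponent $a$ then depends on $p_0$. The proof is in Section S2.3.

**Remark 2 (Estimated mechanisms).** Let $\hat g$ be a no-signalling mechanism obtained from separate data, with the memory and bounds of Assumption 2. Suppose $\sup|\hat g-g|\le\epsilon\le K^{-1/2}$. Using $\hat g$ in (2) and (3) gives error at most $CK^{r/2}(n^{-1/2}+K^{1/2}\epsilon)$ on $\mathcal M_K(0)$. The proof is in Section S2.1.

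We next quantify the exponential cost when $\mathcal X$ is finite. For $m$ stages, let
$$H_m(F,p)=\sum_{\bar x,\bar a}p(\bar x\,\|\,\bar a)\,\pi_F\log\frac{\pi_F}{g_m},\qquad D_m=\min_F\max_pH_m(F,p),$$
where $F$ ranges over probabilities. Thus $H_m$ is the relative entropy of the trajectory under $\pi_F$ with respect to that under $g$.

Given a sequence $\eta_K$, call $\gamma^*$ the *threshold* if the following holds with $n=\lceil e^{aK}\rceil$. For $a>\gamma^*$, both $R_K(n,\eta_K)$ and $\mathrm{Reg}_K(n,\eta_K)$ tend to zero. For $0\le a<\gamma^*$, both have lower limit at least $1/2$.

**Theorem 4.3.** *Let $\mathcal X$ be finite.*

(a) *The limit $\gamma=\lim_m D_m/m$ exists, and $|\gamma-D_m/m|\le\ell\log(1/\kappa)/m$ for every $m$.*

(b) *If $\eta_K\to0$ and $K^{-1}\log\eta_K\to0$, the threshold is $\gamma$.*

(c) *We have $\gamma=0$ if and only if $g$ is a mixture mechanism. In that case $R_K(n,\eta)\le CK^{r/2}(n^{-1/2}+\eta)$ for all $K$, $n$ and $\eta$.*

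Theorem 4.3 describes what the model buys. It allows the analyst to pay for the mixture of regimens closest to observed practice, in place of the target regimen. By part (a), a finite convex program computes $\gamma$ to any accuracy.

**Remark 3 (Fragility).** A logistic propensity in $S_k$ alone is a mixture mechanism, obtained by giving the rule a logistic random intercept. By contrast, take $\mathcal S=\{-1,0,1\}$, $g(1\mid0)=0.9$ and $g(1\mid\pm1)=0.1$. This mechanism is no-signalling. It is not a mixture, because every linear rule satisfies $d(0)\le d(-1)+d(1)$. An exactly correct model then needs order $K^r$ subjects, while a model error of $K^{-100}$ restores the exponential cost.

For the classical limit in which $n\to\infty$ first, put
$$\Gamma_m=\min_{\pi\in\mathcal N_m}\max_pE(\pi/g_m)^2.$$

**Theorem 4.4.** *Let $\mathcal X$ be finite. A kernel $\pi$ satisfies $E(\pi Y/g_K)=\Psi$ for every law with a constant curve if and only if $\pi\in\mathcal N_K$. The limit $\gamma_2=\lim_m m^{-1}\log\Gamma_m$ exists, and it is zero if and only if $g$ is no-signalling. Both the lower and the upper limit of $nR_K(n,0)^2$, as $n\to\infty$, equal $\exp\{\gamma_2K+o(K)\}$.*

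The last theorem evaluates the sample size exponents in two common situations. Write $\mathrm{kl}(u,v)$ for the relative entropy between Bernoulli laws with means $u$ and $v$.

**Theorem 4.5.** *Let $\mathcal X$ be finite.*

(a) *If $\ell=0$, then $\gamma=\min_F\max_{s,w}\mathrm{kl}\{\pi_F(1\mid s),g(1\mid s,w)\}$. For an exactly correct model, $\eta_K=0$, the threshold is*
$$\gamma_0=\max_s\min_{u\in[0,1]}\max_w\mathrm{kl}\{u,g(1\mid s,w)\}.$$

(b) *Let $\mathcal S=\{-1,1\}$ and $g(1\mid s_k,a_{k-1})=\{1+\beta s_k+\rho(2a_{k-1}-1)\}/2$, with $\beta,\rho\in[0,1/4]$. Then*
$$\beta^2\rho^2/4\le\gamma\le22\,\beta^2\rho^2.$$

In (a), $\gamma_0$ is the largest Chernoff information between two propensities that share a value of $s$. Only confounding by variables outside the rule is costly.

In (b), the cost is a product of responsiveness and persistence. A policy that ignores the covariates, such as the classical stabilizing numerator, has relative entropy rate at least $\beta^2/2$ against the worst dynamics. The best mixture gains a factor of order $\rho^2$.

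## 5. Concluding Remarks

### 5.1 Shared coefficients

The positive results require the model to hold over rules with stage-specific coefficients. Suppose one rule must be used at every stage. Constant covariates then leave only two compatible treatment paths, each of probability at most $(1-\kappa)^K$. The minimax sample size is therefore exponential for every mechanism, even if the curve is known to be constant.

### 5.2 Design

A mechanism that responds to both the current state and the previous treatment falls under Theorem 4.1(b). The designer can avoid this by randomizing among regimens. The analyst can instead add the previous treatment to $S_k$, which requires the model to hold over a larger class of rules.

### 5.3 What remains open

Our exact exponents assume finitely many covariate values. For an exactly correct model and a signalling mechanism with memory, the sample size is exponential, with exponent at most $\min(\gamma,\gamma_2)$. We have not determined that exponent. We have also not studied numerical performance.

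## Appendix A. Supporting lemmas

Put $\sigma_k=2a_k-1$, and $\sigma_U=\prod_{k\in U}\sigma_k$ for a set $U$ of stages. The *correlators* of a kernel are $c_U=\sum_{\bar a}\sigma_U\pi$, so that $\pi=2^{-K}\sum_U\sigma_Uc_U$. Let $\nu_U$ be the image under $\bar x\mapsto s_U=(s_k)_{k\in U}$ of the finite signed measure
$$2^{-K}\sum_{\bar a}\sigma_UQ(\bar x,\bar a)\,p(d\bar x\,\|\,\bar a).$$

**Lemma A.1 (Structure of the model).**

(a) *A kernel is no-signalling if and only if each $c_U$ depends only on $s_U$. In that case $V(\pi)=\sum_U\int c_U\,d\nu_U$.*

(b) *If $\Psi$ has order $r\ge0$, then $\nu_U=0$ whenever $|U|>r$.*

(c) *If $\mathcal X$ is finite, then $\mathcal N_K$ is the affine hull of the kernels $\pi_\theta$.*

**Lemma A.2 (Overriding).** *For $t\in[0,1]$, we have $E(\pi_t/g_K)^4\le\exp(Ct^2K)$, where $C$ depends only on $\ell$ and $\kappa$.*

**Lemma A.3 (Block entropy).** *Let $\mathcal X$ be finite and put $b_0=\ell\log(1/\kappa)$.*

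(a) *The function $H_m$ has a saddle point $(F^*,p^*)$. Under $p^*$ and any regimen, $L=\log(\pi_{F^*}/g_m)$ is finite and has mean at least $D_m$.*

(b) *For all $m$ and $m'$, we have $|D_{m+m'}-D_m-D_{m'}|\le b_0$.*

**Lemma A.4 (Hidden outcomes).** *Take dynamics in which $X_1$ is constant, and a function $\zeta(\bar X,\bar A)\in[0,1]$. Let $\alpha$ be its mean under $g$. Suppose its mean $\phi(\theta)$ under regimen $\theta$ lies in $[\phi_0,\phi_0+2\eta]$ for all $\theta$, with $\phi_0\ge0$. Then $R_K(n,\eta)$ and $\mathrm{Reg}_K(n,\eta)$ are both at least $\phi_0(1-n\alpha)/2$.*

## Supplement

### S1. Proof of Lemmas A.1–A.4

**Proof of Lemma A.1.** (a) We have $\sum_{a_k}\pi=2^{1-K}\sum_{U\not\ni k}\sigma_Uc_U$. This is free of $s_k$ exactly when every $c_U$ with $k\notin U$ is free of $s_k$. Substituting the expansion of $\pi$ in (1) gives the formula for $V$.

(b) By (a),
$$\Psi(\theta)=\sum_U\int\prod_{k\in U}(2d^{\theta_k}-1)\,d\nu_U.$$
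Let $T_k$ average a function of $\theta$ over the two constant rules at stage $k$. It annihilates the terms with $k\in U$ and fixes the others. Hence the operator $\prod_{k\in U}(1-T_k)\prod_{k\notin U}T_k$ extracts the term indexed by $U$.

If $|U|>r$, the same operator annihilates every function of order $r$. That term therefore vanishes for all $\theta$. Since constant rules are included, $\nu_U$ vanishes on all products of half-spaces. For any vectors $u_k$, its image under $s_U\mapsto(u_k^\top s_k)_{k\in U}$ vanishes on orthants and so is zero. Thus the Fourier transform of $\nu_U$ is zero.

(c) By the same Fourier argument, the functions $2d^\vartheta-1$, $\vartheta\in\mathbb R^{q+1}$, span all functions on the finite set $\mathcal S$. The one-stage regimen kernels therefore span all functions $c_0+\sigma c(s)$. Taking tensor products, the $\pi_\theta$ span all functions $\sum_U\sigma_Uc_U(s_U)$. Summing over $\bar a$ shows that, for a kernel, the coefficients in such a representation add to one. ∎

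**Proof of Lemma A.2.** Condition on $\bar x_k$ and on the administered treatments $\bar a_{k-1}$ under policy (2). For $j<k$, we claim that the posterior probability of $A'_j\ne a_j$ is at most $t\kappa^{-\ell-1}$.

This probability is zero unless $a_j=d^{\theta_j}(s_j)$. In that case, pair each sequence $\bar a'_{k-1}$ having $a_j'\ne a_j$ with the sequence obtained by flipping $a_j'$. The $j$th bracket in (2) changes from $t$ to $1$. At most $\ell+1$ factors of $g$ change, each by a ratio of at most $1/\kappa$. This proves the claim.

The one-step probabilities of $\pi_t$ and $g$ consequently differ by at most $(1+\ell\kappa^{-\ell-1})t$. Their ratio is $1+\Delta_k$, where $|\Delta_k|\le Ct$ and $\Delta_k$ has conditional mean zero under $g$. Hence $E\{(1+\Delta_k)^4\mid\bar X_k,\bar A_{k-1}\}\le1+Ct^2$. Iterating over $k$ completes the proof. ∎

**Proof of Lemma A.3.** (a) There are finitely many distinct regimens, so $F$ may be restricted to a simplex. The functions $p(\bar x\,\|\,\bar a)$ form a compact set. This set is convex, because choosing between two dynamics by an initial coin toss is again a dynamics. The function $H_m$ is continuous, convex in $F$ and linear in $p$. The minimax theorem (Sion, 1958) gives a saddle point.

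Move $F^*$ toward a point mass at $\theta$. The one-sided derivative of $H_m(\cdot,p^*)$ is $E_{\theta,p^*}L-D_m$, and it must be nonnegative. It would equal $-\infty$ if $\pi_{F^*}$ vanished on a trajectory that is possible under $(\theta,p^*)$.

(b) Changing the initial history changes at most $\ell$ factors, so
$$|\log g^z_m-\log g_m|\le b_0.\tag{4}$$
Use the product of optimal mixtures on two consecutive blocks. Given the first block, the remaining covariates follow some dynamics. The chain rule and (4) then give $D_{m+m'}\le D_m+D_{m'}+b_0$.

Conversely, run the least favourable dynamics separately in the two blocks. Given the first block, any mixture acts on the second as the mixture over its posterior. The chain rule and (4) give $D_{m+m'}\ge D_m+D_{m'}-b_0$. ∎

**Proof of Lemma A.4.** Take $Y$ Bernoulli with $Q_\pm=(1\pm\sigma_1\zeta)/2$. The two curves are $\{1\pm\sigma_1(\theta)\phi(\theta)\}/2$, where $\sigma_1(\theta)$ is the sign of the first decision. Each is within $\eta$ of a function of $\theta_1$ alone.

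The two laws of the sample are within $n\alpha$ in total variation. The curves differ by at least $\phi_0$ at every $\theta$, and every regimen has regret at least $\phi_0$ under one of them. For either loss, the two risks therefore add to at least $\phi_0(1-n\alpha)$.

For $R_K$ the factor $\sigma_1$ can be dropped. Then $X_1$ need not be constant, and the curves are constant if $\phi$ is. ∎

### S2. Proof of Theorem 4.1: The dichotomy

#### S2.1 Upper bounds for a no-signalling mechanism

Let $c_U$ be the correlators of $g_K$. Those of $\pi_t$ are
$$\sum_{U'\subset U}t^{|U'|}(1-t)^{|U|-|U'|}\,c_{U\setminus U'}\prod_{k\in U'}\{2d^{\theta_k}(s_k)-1\}.$$
They depend only on $s_U$ and have degree at most $|U|$ in $t$. By Lemma A.1, $V(\pi_t)$ is a polynomial of degree at most $r$. Since $\pi_1=\pi_\theta$, the estimator (3) is unbiased.

We have $t_j^2K\le1$, so Lemma A.2 bounds the $L^4$ norm of the summand in (3) by $CK^{r/2}$. This gives the upper bound on $R_K$.

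For the regret, split the sample into $J=\lceil C_1K\log(n+1)\rceil$ groups of size $\lfloor n/J\rfloor$. The claim is trivial if $J>n$. Compute (3) in each group and take the median. By Chebyshev's inequality, each group estimate is within $\delta=C(K^rJ/n)^{1/2}$ of $\Psi(\theta)$ with probability at least $7/8$.

By Sauer's lemma, the vector of group estimates takes at most $(n+1)^{K(q+1)}$ values as $\theta$ varies. Consider the events that a group estimate lies above, or below, an arbitrary level. On $J$ groups, this class has shatter coefficient
$$N\le2(J+1)(n+1)^{K(q+1)}.$$
The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation above $u$ by $8N\exp(-Ju^2/32)$ (Devroye et al., 1996, Theorem 12.5).

Take $u=1/4$ and $C_1$ large. With probability at least $1-1/n$, the median is within $\delta$ of $\Psi(\theta)$ for all $\theta$. Its maximizer has expected regret at most $2\delta+1/n$.

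For Remark 2, let $\hat P$ have mechanism $\hat g$ and the same covariate and outcome laws as $P$. Under $\hat P$, the summand in (3) has mean $\Psi(\theta)$ and $L^4$ norm at most $CK^{r/2}$. Also
$$\chi^2(P,\hat P)\le(1+C\epsilon^2)^K-1\le CK\epsilon^2.$$
By Cauchy–Schwarz, its bias under $P$ is at most $CK^{(r+1)/2}\epsilon$ and its second moment is at most $CK^r$.

#### S2.2 The polynomial lower bound

Hold the covariates constant, and let $\bar a^0$ be the treatment path of the target regimen. Put
$$Z=K^{-1}\sum_k\{I(A_k=a_k^0)-P(A_k=a_k^0)\},\qquad f=Z^r.$$
Then $|f|\le1$, $f$ is a polynomial of degree at most $r$ in $\bar A$, and $f(\bar a^0)\ge\kappa^r$.

Two copies of the treatment process with different pasts can be coupled so that they merge, with probability at least $\kappa^\ell$, in each run of $\ell$ stages. The Doob martingale of $KZ$ therefore has increments bounded by a constant depending on $\ell$ and $\kappa$. Azuma's inequality gives $Ef^2\le CK^{-r}$.

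Take Bernoulli outcomes with $Q_\pm=1/2\pm\epsilon f$, where $\epsilon\le1/4$. Both laws lie in $\mathcal M_K(0)$, and their targets differ by at least $2\epsilon\kappa^r$. The relative entropy between the samples is at most $Cn\epsilon^2K^{-r}$. Choose $\epsilon=c\min\{1,(K^r/n)^{1/2}\}$. Pinsker's inequality and the two-point argument finish the proof of (a).

#### S2.3 The exponential lower bound

Put $m=2\ell+1$. We first find covariate sequences $\bar x^+,\bar x^-\in\mathcal X^m$ and a set $U$ of stages with two properties.

1. Every regimen gives the same treatments $A_U$ under both sequences.
2. For every initial history $z$, the laws $P_z^+$ and $P_z^-$ of $A_U$ under $g$ differ.

Suppose (N1) fails. Then some value of $g$ changes when a single $w$-coordinate of its argument is changed. Place the two covariate sequences concerned in the first $\ell+1$ stages, extend them identically, and let $U$ contain all stages. By positivity, the conditional laws of $A_{\ell+1}$ differ on a treatment history that is possible under both sequences.

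Suppose instead that (N2) fails at $z^*$. Put the covariates of $z^*$ in the first $\ell$ stages, followed by the two violating sequences, which differ only in $s_{\ell+1}$. Let $U$ omit stage $\ell+1$. With positive probability, the same under both sequences, the first $\ell$ treatments are those of $z^*$. On this event the laws of $(A_{\ell+2},\dots,A_m)$ differ.

Now fix $X_1$, and divide the following stages into $B=\lfloor(K-1)/m\rfloor$ blocks. Any leftover covariates are constant. In block $b$, use $\bar x^{\xi_b}$, where the $\xi_b$ are independent fair signs. With $z$ the history at the start of the block, set
$$h_b=\xi_b\operatorname{sgn}\{P_z^+(A_U)-P_z^-(A_U)\},\qquad\operatorname{sgn}0=1.$$

Under any regimen, the second factor is determined before the block starts. The $h_b$ are then independent fair signs.

Under $g$, the conditional mean of $h_b$ given the past is the total variation distance between $P_z^+$ and $P_z^-$. Only finitely many histories $z$ occur, so this mean is at least some $\mu>0$.

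Let $\zeta=I(\sum_bh_b\le\mu B/2)$. Its mean is the same number $\phi_0$ under all regimens, and $\phi_0\to1$. Under $g$, the Azuma–Hoeffding inequality gives $E\zeta\le\exp(-\mu^2B/8)$. Lemma A.4 with $\eta=0$ proves (b) for any $a<\mu^2/(8m)$.

For Remark 1, let $p^\circ$ be the dynamics just constructed and $p$ the given dynamics. Replace $h_b$ by an auxiliary random sign whose mean, given the trajectory, is
$$h_b\prod_{k\text{ in block }b}\frac{p_0\,p^\circ_k}{p_k}\in[-1,1].$$
This mean is taken to be zero off the two covariate sequences. Given the past, the new sign has mean zero under every regimen and mean at least $p_0^m\mu$ under $g$. Repeat the argument with $p_0^m\mu$ in place of $\mu$, averaging $\zeta$ over the auxiliary randomization. ∎

#### S2.4 Proof of Corollary 4.2

Condition (N1) excludes dependence on $w_k$. For (N2), the probability that $A_2=1$ is
$$g(1\mid s_2,0)+g(1\mid s_1,a_0)\{g(1\mid s_2,1)-g(1\mid s_2,0)\}.$$
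This is free of $s_1$ for all $a_0$ and $s_2$ exactly when the difference in braces vanishes identically or $g$ is free of $s$. ∎

### S3. Proof of Theorem 4.3: The exact exponent

By Lemma A.3(b), $D_m+b_0$ is subadditive and $D_m-b_0$ is superadditive. Fekete's lemma gives part (a).

#### S3.1 Below the threshold

Let $0\le a<\gamma$. Choose $m$ and $\delta>0$ with $(D_m-b_0-\delta)/m>a$. Fix $X_1$ and run $p^*$ separately in each of $B=\lfloor(K-1)/m\rfloor$ subsequent blocks. Let $L_b$ be the statistic of Lemma A.3(a) in block $b$, and put
$$\zeta=I\Big\{\sum_bL_b\ge B(D_m-\delta)\Big\}.$$

Under any regimen, the $L_b$ are independent, bounded by a constant free of $K$, and have means at least $D_m$. By Hoeffding's inequality, $\phi(\theta)\in[1-e^{-cK},1]$ for all $\theta$ and all large $K$.

Under $g$, inequality (4) gives $E(e^{L_b}\mid\text{past})\le e^{b_0}$. Markov's inequality yields
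$$E\zeta\le\exp\{-B(D_m-b_0-\delta)\},$$
so $nE\zeta\to0$. Since $e^{-cK}\le\eta_K$ eventually, Lemma A.4 applies.

#### S3.2 Above the threshold

Let $a>\gamma$. Choose $m$, $\tau\in(0,1]$ and $a'$ with
$$(D_m+b_0)/m+\tau\log(1/\kappa)<a'<a.$$
Divide the stages into $\lfloor K/m\rfloor$ blocks. Let $\tilde\pi_t$ be the policy that, independently in each block, follows $\theta$ with probability $t$ and otherwise draws its rules from $F^*$. It follows $\theta$ in any leftover stages.

This policy is a mixture. Each component of a function of order $r$ involves at most $r$ blocks, so its average under the mixture has degree at most $r$ in $t$. Take the nodes $t_j=j\tau/r$ and their Lagrange coefficients $\lambda_j$, which do not depend on $K$. Then
$$\Big|\sum_j\lambda_jV(\tilde\pi_{t_j})-\Psi(\theta)\Big|\le\Big(1+\sum_j|\lambda_j|\Big)\eta_K.\tag{5}$$

Fix a node $t$ and let $\omega=\tilde\pi_t/g_K$. Under $\tilde\pi_t$, each block contributes a bounded term to $\log\omega$. By convexity of relative entropy and (4), the conditional mean of this term is at most
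$$D_m+b_0+\tau m\log(1/\kappa).$$
The leftover stages contribute at most $m\log(1/\kappa)$.

Put $M=e^{a'K}$. Azuma's inequality shows that $\omega>M$ has probability at most $e^{-cK}$ under $\tilde\pi_t$, for large $K$, uniformly in $\theta$ and $p$. Hence $P_n\{\omega YI(\omega\le M)\}$ has bias at most $e^{-cK}$ for $V(\tilde\pi_t)$.

Its summands lie in $[0,M]$ and have mean at most one. By Bernstein's inequality, a deviation above $u\in(0,1)$ has probability at most $2\exp\{-nu^2/(4M)\}$. There are at most $2^{K|\mathcal S|}$ distinct regimens, while $n/M\ge e^{(a-a')K}$.

A union bound and (5) give an estimator of the whole curve whose supremum error tends to zero in probability, uniformly over $\mathcal M_K(\eta_K)$. Truncating it to $[0,1]$ and maximizing it proves (b).

#### S3.3 The zero exponent

If $g$ is a mixture mechanism, then $D_m=0$ for all $m$. Moreover, the kernel (2) is the mixture obtained by drawing a regimen that represents $g_K$ and replacing each coordinate by $\theta_k$ with probability $t$. Thus (5) holds for the nodes in (3), and the bias is at most $CK^{r/2}\eta$. Lemma A.2 bounds the variance as before.

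Conversely, suppose some $g_m^z$ is not a mixture. Then no $g^{z'}_{\ell+m}$ is a mixture, since conditioning such a mixture on its first $\ell$ stages being $z$ would represent $g^z_m$.

Take independent uniform covariates. By compactness, the relative entropy from any mixture to any $g^{z'}_{\ell+m}$ is at least some $c>0$. Mixtures remain mixtures after conditioning on the past. The chain rule therefore gives $D_K\ge c\lfloor K/(\ell+m)\rfloor$, and $\gamma>0$. ∎

### S4. Proof of Theorem 4.4: Stabilization and asymptotic variance

**Valid numerators.** If $\pi\in\mathcal N_K$ and the curve is constant, Lemma A.1(c) gives $V(\pi)=\Psi$.

For the converse, take independent uniform covariates and $Q=1/2+f$. Here $f$ is small and orthogonal to every $\pi_\theta$ as a vector indexed by $(\bar x,\bar a)$. The curve equals $1/2$, so validity forces $\pi$ to be orthogonal to $f$. Thus $\pi$ lies in the span of the $\pi_\theta$, and hence in $\mathcal N_K$.

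**The limit.** Products of no-signalling kernels are no-signalling. By (4), $\Gamma_{m+m'}\le e^{b_0}\Gamma_m\Gamma_{m'}$. Also $\Gamma_m\ge1$, since $E(\pi/g_m)=1$ on $\mathcal N_m$. Fekete's lemma gives the limit $\gamma_2$.

If $g$ is no-signalling, then $\Gamma_m=1$. Otherwise take $\zeta$ and the dynamics from Section S2.3. Every $\pi\in\mathcal N_K$ satisfies $E(\zeta\pi/g_K)=\phi_0$. Cauchy–Schwarz gives $\Gamma_K\ge\phi_0^2/E\zeta$, so $\gamma_2>0$.

**Upper bound.** Let $\pi^*$ attain $\Gamma_m$. In each block use the kernel $(1-t)\pi^*+t\pi_\theta$, with $\theta$ restricted to that block, and follow $\theta$ in the leftover stages. Because $\pi^*$ is a signed mixture, the value is a polynomial of degree at most $r$ in $t$ on $\mathcal M_K(0)$.

For $t\le1/K$, the triangle inequality and (4) bound the second moment of the weight by
$$\kappa^{-m}\{e^{b_0}\Gamma_m(1+\kappa^{-m/2}/K)^2\}^{K/m}.$$
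Extrapolation from the nodes $j/(rK)$ gives an unbiased estimator. Hence, for all $n$,
$$nR_K(n,0)^2\le C_mK^{2r}(e^{b_0}\Gamma_m)^{K/m}.$$
Let $K\to\infty$ and then $m\to\infty$.

**Lower bound.** The function $E(\pi/g_K)^2$ is convex in $\pi$ and linear in $p$. By the minimax theorem, there are dynamics under which its minimum over $\mathcal N_K$ is $\Gamma_K$. Let $\pi^*$ be a minimizer under those dynamics, and put $f=\pi^*/(\Gamma_Kg_K)$.

The first-order condition gives $E(f\pi/g_K)=1$ on $\mathcal N_K$, and $Ef^2=1/\Gamma_K$. Take Bernoulli outcomes with $Q_\pm=1/2\pm\epsilon f$, where $\epsilon=c(\Gamma_K/n)^{1/2}$. For large $n$ these means lie in $[1/4,3/4]$.

The two curves are the constants $1/2\pm\epsilon$, and the relative entropy between the samples is at most $Cc^2$. For a small absolute constant $c$, the two-point argument gives $\liminf_n nR_K(n,0)^2\ge c'\Gamma_K$, with $c'>0$ absolute. ∎

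### S5. Proof of Theorem 4.5: Explicit exponents

(a) When $\ell=0$, Theorem 4.3(a) gives $\gamma=D_1$, which is the stated formula.

For the exactly correct model, let $u(s)$ attain the inner minimum in $\gamma_0$. The one-stage policy that treats with probability $u(s)$ is nonnegative and, by Lemma A.1(c), a signed mixture. Use it in Section S3.2 in place of $\pi_{F^*}$, with $m=1$. The polynomial identity is exact when $\eta=0$, so the risks vanish for $a>\gamma_0$.

For the lower bound, fix $S_k$ at a value attaining the outer maximum, and apply Section S3.1 with $m=1$. All regimens are then static, and $D_1=\gamma_0$. Write $\phi(\bar a)$ for the mean of $\zeta$ under treatment path $\bar a$, and put $\phi_0=\min_{\bar a}\phi(\bar a)$, which tends to one.

The function $\zeta\phi_0/\phi(\bar A)$ is at most $\zeta$ and has mean exactly $\phi_0$ under every regimen. Lemma A.4 applies with $\eta=0$.

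(b) For the lower bound, take independent fair signs $S_k$. Given the history before stage $k$, the sign $S_k\sigma_{k+1}$ has mean zero under every mixture and mean $\beta\rho$ under $g$. By Pinsker's inequality, each disjoint pair of stages contributes relative entropy at least $\beta^2\rho^2/2$. Thus $\gamma\ge\beta^2\rho^2/4$. The same argument with $S_k\sigma_k$ gives the rate $\beta^2/2$ quoted for policies that ignore the covariates.

For the upper bound, let $Z_k$ be a latent Markov chain of signs with $Z_0=\sigma_0$ and
$$E(Z_k\mid Z_{k-1})=\rho Z_{k-1}/(1-\beta).$$
At stage $k$, use the rule $I(s>0)$ with probability $\beta$. Otherwise use the constant rule with sign $Z_k$. This defines a mixture of regimens, under which
$$E(\sigma_k\mid\bar S_k,\bar A_{k-1})=\beta S_k+\rho E(Z_{k-1}\mid\bar S_k,\bar A_{k-1}).$$

Before $\sigma_{k-1}$ is observed, the odds of either value of $Z_{k-1}$ are at most $2$, because $\rho/(1-\beta)\le1/3$. Observing $\sigma_{k-1}$ multiplies the odds of $Z_{k-1}\ne\sigma_{k-1}$ by at most $\beta$. That event therefore has posterior probability at most $2\beta$.

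It follows that the conditional means of $\sigma_k$ under the mixture and under $g$ differ by at most $4\beta\rho$. The mean under $g$ is at most $1/2$ in absolute value. Bounding relative entropy by the $\chi^2$ divergence, each stage contributes at most $(4\beta\rho)^2/(3/4)\le22\beta^2\rho^2$, whatever the dynamics. ∎
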